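\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[2]{\left\|#1\right\|_{L^{#2}}}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\title{\bf Online Covariance Matrix Estimation in Stochastic Gradient Descent Beyond the $n^{-1/4}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals based on averaged stochastic gradient descent (SGD) are commonly built from an estimate of its limiting covariance matrix. For step sizes $\eta i^{-\alpha}$ with $1/2<\alpha<1$, the online estimator of Zhu, Chen and Wu has error $O(n^{-(1-\alpha)/4})$. The best rate since obtained from the iterates alone is $n^{-(1-\alpha)/2}$. It is minimax for these step sizes and always slower than $n^{-1/4}$. We pass this limit by enlarging the step size on a set of iterations of density zero. If $O(m(n))=o(n)$ of the first $n$ steps are enlarged and the gradient is smooth of order $s\ge2$, a fully online estimator that sees only the iterates has error $O(m(n)^{-(s-1)/(2s)})$. The average of all but $O(m(n))$ iterates keeps the efficient normal limit. This gives the rate $n^{-1/4+o(1)}$ for every $\alpha$ under the conditions used by Zhu, Chen and Wu, and rates arbitrarily close to $n^{-1/2}$ for smooth models. Lower bounds show that the exponent is optimal among all methods that evaluate one gradient per observation.
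\end{abstract}

\section{Introduction}\label{sec:intro}

Many statistical parameters are defined by a population risk. Given a loss $f$ and a random observation $\xi$, the target is
\[
x^*=\arg\min_{x\in\R^d}F(x),\qquad F(x)=\E f(x,\xi).
\]
When independent copies $\xi_1,\xi_2,\dots$ of $\xi$ arrive in a stream, $x^*$ is usually computed by stochastic gradient descent \citep{rm}:
\begin{equation}\label{eq:sgd}
x_i=x_{i-1}-\eta_i g_i,\qquad g_i=\nabla f(x_{i-1},\xi_i),\quad i\ge1.
\end{equation}
Each observation yields one gradient and is then thrown away. We study how accurately the variability of the output can be estimated under the same constraint.

Inference for SGD rests on the asymptotic normality of the averaged iterates (ASGD), due to \citet{ruppert} and \citet{pj}. \citet{chen} estimated the limiting covariance in two ways, by a plug-in formula that needs Hessians and by batch means. \citet{zcw} made batch means fully online, so that the final sample size need not be known. Their estimator has been carried over to Markovian data \citep{roy}, nonsmooth problems \citep{jiang} and manifolds \citep{guan}. The online bootstrap \citep{fang} evaluates many gradients per observation, and random scaling \citep{lee} gives intervals without a consistent covariance estimate.

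\subsection{Problem formulation}

Let $A=\nabla^2F(x^*)$ and $S=\E[\nabla f(x^*,\xi)\nabla f(x^*,\xi)^T]$. For $\eta_i=\eta i^{-\alpha}$ with $1/2<\alpha<1$, the average $\bar x_n=n^{-1}\sum_{i\le n}x_i$ satisfies, under standard conditions,
\begin{equation}\label{eq:clt}
\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-1}.
\end{equation}
The problem is to estimate $\Sigma$ recursively from the iterates and the step sizes.

The main theorem of \citet{zcw} bounds the expected operator-norm error by $O(n^{-(1-\alpha)/4})$. \citet{wei} reduced the bias of batch means and obtained $n^{-(1-\alpha)/2}\sqrt{\log n}$. \citet{nh} obtained $n^{-(1-\alpha)/2}$ by regressing increments on iterates. They also proved a matching lower bound, which already holds for quadratic objectives; see also \citet{bns}. So with these step sizes no estimator reaches $n^{-1/4}$, however smooth the model is. Any faster rate from the iterates requires some change of step sizes. Taking $\alpha\le1/2$ is not enough by itself, because the nonlinearity of $\nabla F$ then biases both the regression and $\bar x_n$.

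We show that a change on a vanishing fraction of the iterations suffices. The results involve an integer smoothness order $s\ge2$, where $s=2$ corresponds to the conditions used by \citet{zcw}.
\begin{enumerate}
\item For every $\alpha\in(0,1)$ we construct an online estimator with error $O(n^{-(1-\alpha)/2}+n^{-\alpha(s-1)/2})$. At $\alpha=1/s$ this is $O(n^{-(s-1)/(2s)})$ (Theorem~\ref{thm:main}).
\item For every $\alpha\in(1/2,1)$, occasional restarts of the step size give the same rate up to an arbitrarily slowly growing factor. After a vanishing fraction of the iterates is left out of the average, \eqref{eq:clt} still holds (Theorem~\ref{thm:restart}). A variant does not need to know $s$ (Theorem~\ref{thm:adapt}).
\item No method with one gradient per observation has a better exponent, and the growing factor is unavoidable if the point estimator is efficient (Theorem~\ref{thm:lower}).
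\end{enumerate}
Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering\small
\caption{Rates for $\E\|\hat\Sigma-\Sigma\|$ from the iterates alone, with $1/2<\alpha<1$. The last row uses $m(n)=n/\log(en)$. The exponent $(s-1)/(2s)$ equals $1/4,1/3,3/8,\dots$ for $s=2,3,4,\dots$}\label{tab}
\medskip
\begin{tabular}{l|l|l}
\hline
 & Step sizes & Rate\\
\hline
\citet{zcw} & $\eta i^{-\alpha}$ & $n^{-(1-\alpha)/4}$\\
\citet{wei} & $\eta i^{-\alpha}$ & $n^{-(1-\alpha)/2}\sqrt{\log n}$\\
\citet{nh} & $\eta i^{-\alpha}$ & $n^{-(1-\alpha)/2}$\\
Corollary~\ref{cor:best} & $\eta i^{-1/s}$ & $n^{-(s-1)/(2s)}$\\
Theorem~\ref{thm:restart} & $\eta i^{-\alpha}$ outside a set of density zero & $(n/\log n)^{-(s-1)/(2s)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Organization and notation}

Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} discusses their limits. All proofs are in the appendices.

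The dimension $d$ is fixed. We write $\|\cdot\|$ for the operator norm of a matrix and for the Euclidean norm of a vector or higher-order tensor. The Frobenius norm is $\|\cdot\|_F$, the Moore--Penrose inverse of $X$ is $X^+$, and $\nm{X}{q}=(\E\|X\|^q)^{1/q}$. Conditional expectation given $x_0,\xi_1,\dots,\xi_i$ is $\E_i$. The relation $a_n\lesssim b_n$ means $a_n\le Cb_n$, where $C$ may change from line to line. Finally,
\[
\delta_i=x_i-x^*,\qquad \epsilon_i=\nabla F(x_{i-1})-g_i,\qquad \tau_n=\log(en).
\]

\section{Online Approach}\label{sec:method}

The gradients can be recovered from the iterates, since $g_i=(x_{i-1}-x_i)/\eta_i$. As in \citet{nh}, we estimate $A$ by regressing $g_i$ on $x_{i-1}$. We give the observations signed weights, chosen so that the bias from early, large steps cancels the bias from late, small ones.

\subsection{Online covariance matrix estimator based on signed weights}\label{sec:est}

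Let $\eta_i=\eta i^{-\alpha}$ with $0<\alpha<1$. Fix an order $s\ge2$ and put $p=\lceil s/2\rceil$. Define
\begin{equation}\label{eq:w}
w_{n,i}=\sum_{r=1}^p\lambda_r\frac{i^r-(i-1)^r}{n^r},\qquad
\lambda_r=\frac{\prod_{a=1}^{p-1}\{1-r/(a\alpha)\}}{\prod_{1\le r'\le p,\ r'\ne r}(1-r/r')}.
\end{equation}
These weights sum to one over $i\le n$, and they nearly annihilate the sequences $\eta_i,\dots,\eta_i^{p-1}$ (Lemma~\ref{lem:w}). For $s=2$ they equal $1/n$. For $s=3$ and $\alpha=1/3$ we have $(\lambda_1,\lambda_2)=(-4,5)$. Set
\begin{equation}\label{eq:stats}
\begin{aligned}
\tilde x_n&=\sum_{i=1}^n w_{n,i}x_{i-1},&
V_n&=\sum_{i=1}^n\frac{w_{n,i}}{\eta_i}(x_{i-1}-\tilde x_n)(x_{i-1}-\tilde x_n)^T,\\
S_n&=\sum_{i=1}^n w_{n,i}g_ig_i^T,&
H_n&=\sum_{i=1}^n\frac{w_{n,i}}{\eta_i}g_i(x_{i-1}-\tilde x_n)^T.
\end{aligned}
\end{equation}
The matrices $V_n$ and $H_n$ estimate $\Gamma$ and $A\Gamma$, where $\Gamma$ is the symmetric solution of
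\begin{equation}\label{eq:lyap}
A\Gamma+\Gamma A=S.
\end{equation}
Let $\check H_n$ be $H_n$ with its singular values below $1/\tau_n$ replaced by zero. The estimator is
\begin{equation}\label{eq:est}
\hat\Sigma_n=\operatorname{clip}_{\tau_n}(B_nS_nB_n^T),\qquad B_n=V_n\check H_n^+,
\end{equation}
where $\operatorname{clip}_\tau$ moves each eigenvalue to the nearest point of $[0,\tau]$. The two truncations let us treat singular $S$ and bound the error in expectation without knowing any model constants.

After the products in \eqref{eq:stats} are expanded, all four quantities are functions of $\sum_i w_{n,i}Y_i$, where
\[
Y_i=\big(x_{i-1},\ g_ig_i^T,\ \eta_i^{-1},\ \eta_i^{-1}x_{i-1},\ \eta_i^{-1}g_i,\ \eta_i^{-1}x_{i-1}x_{i-1}^T,\ \eta_i^{-1}g_ix_{i-1}^T\big).
\]
By \eqref{eq:w}, this sum is a fixed combination of $p$ running averages, which gives Algorithm~\ref{alg}. The memory and the time per update are $O(sd^2)$. Forming the output costs $O(d^3)$, so refreshing it every $d$ steps keeps the average cost per step at $O(sd^2)$.

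\begin{algorithm}[t]
\caption{Recursive computation of $\hat\Sigma_n$}\label{alg}
\textbf{Input:} $x_0,\eta,\alpha,s$. Set $\bar Y^{(1)}=\dots=\bar Y^{(p)}=0$\;
\For{$n=1,2,\dots$}{
compute $x_n$ by \eqref{eq:sgd} and form $Y_n$\;
$\bar Y^{(r)}\leftarrow(1-1/n)^r\,\bar Y^{(r)}+\{1-(1-1/n)^r\}Y_n$ for $r=1,\dots,p$\;
on request, compute \eqref{eq:stats} from $\sum_r\lambda_r\bar Y^{(r)}$ and output \eqref{eq:est}\;
}
\end{algorithm}

\subsubsection{A version with restarts}\label{sec:restart}

The best exponent for $\hat\Sigma_n$ will be $1/s$, whereas \eqref{eq:clt} asks for an exponent above $1/2$. We use both in a single run of \eqref{eq:sgd}. Fix $\alpha\in(1/2,1)$ and a positive \emph{budget} function $m(t)$ such that, for large $t$,
\begin{equation}\label{eq:budget}
m(t)/t\ \text{ decreases to }0,\qquad m(t)/t^\beta\ \text{ is nondecreasing for some }\beta>\alpha.
\end{equation}
Examples are $t^\beta$ with $\alpha<\beta<1$, and $t/\log(et)$. Let $m_k=\lceil m(2^k)\rceil$, and let $k_0\ge1$ be the least integer such that $4m_k\le2^k$ for all $k\ge k_0$. Given orders $s_k\ge2$, use the deterministic step sizes
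\begin{equation}\label{eq:steps}
\eta_i=\begin{cases}
\eta\,(i-2^k)^{-1/s_k}&\text{if }2^k<i\le2^k+m_k\text{ for some }k\ge k_0,\\
\eta\, i^{-\alpha}&\text{otherwise.}
\end{cases}
\end{equation}
We call the steps in the first line the $k$-th \emph{restart}. The iterate itself is never reset.

Let $\hat\Sigma^{[k]}$ be the estimator \eqref{eq:est} computed from $x_{2^k},\dots,x_{2^k+m_k}$ with order $s_k$ and exponent $1/s_k$. When $s$ is known we take $s_k=s$. At time $n$ we then report $\hat\Sigma_{n,R}=\hat\Sigma^{[k]}$, where $k$ is the last completed restart, and zero if there is none. This needs only $O(\log n)$ matrix decompositions in total.

The point estimator omits each restart and an equally long stretch after it:
\[
\bar x_{n,R}=\frac1{|I_n|}\sum_{i\in I_n}x_i,\qquad
I_n=\{1,\dots,n\}\setminus\bigcup_{k\ge k_0}(2^k,\,2^k+2m_k].
\]
By \eqref{eq:budget}, $n-|I_n|\le2\sum_{2^k<n}m_k\lesssim m(n)=o(n)$.

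\subsubsection{Choice of the order}\label{sec:order}

When $s$ is unknown, take
\begin{equation}\label{eq:orders}
s_k=2+\max\{j\ge0:2^j\text{ divides }k\}.
\end{equation}
Each order then recurs periodically in $k$. At time $n$, let $\bar s_n$ be the largest integer such that restarts of all orders $2,\dots,\bar s_n$ have been completed. Let $T_j$ be the estimate from the last completed restart of order $j$, and put
\[
R_j=\tau_n\,m(n)^{-(j-1)/(2j)}.
\]
Starting from $Z_2=T_2$, let $Z_{j+1}$ be the point nearest to $T_{j+1}$ in the Frobenius ball of radius $R_j$ around $Z_j$. We report $\hat\Sigma_{n,AD}=Z_{\bar s_n}$, and zero until a restart of order $2$ is complete. The memory is $O(d^2\log\log n)$. Comparing successive orders in this way follows the idea of \citet{lepski}.

\begin{remark}[Relation to earlier constructions]
Slope estimation in stochastic approximation goes back to \citet{venter}, who perturbed the query points, and to \citet{lr}. \citet{ger} observed that slowly converging recursions are informative about the slope. Expanding a bias in powers of the step size and cancelling its terms is Richardson--Romberg extrapolation \citep{tt}. For SGD it has been applied to the point estimator, using parallel runs with different constant steps \citep{ddb,li}. Our weights extrapolate the matrices that determine $\Sigma$, and do so within one run. The proof uses Poisson equations, as \citet{lp} do for Euler schemes with decreasing steps. Restarts of the step size are a familiar device in optimization \citep{lh}.
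\end{remark}

\subsection{Statistical inference}

Let $\hat\Sigma$ be $\hat\Sigma_{n,R}$ or $\hat\Sigma_{n,AD}$, let $0<q<1$, and let $z_{1-q/2}$ be the standard normal quantile. The interval for a linear functional $v^Tx^*$ is
\begin{equation}\label{eq:ci}
v^T\bar x_{n,R}\ \pm\ z_{1-q/2}\sqrt{v^T\hat\Sigma v/|I_n|}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{Preamble: a scalar model}

An informal calculation, not used in the proofs, explains the rates. Take $d=1$, $x^*=0$ and $g_i=F'(x_{i-1})+\xi_i$. The iterate $x_i$ has size $\eta_i^{1/2}$, so the regression slope has standard error $(\sum_i\eta_i)^{-1/2}$, of order $n^{-(1-\alpha)/2}$. Write $F'$ as a polynomial of degree $s-1$ plus a remainder $O(|x|^s)$. The nonlinear terms of the polynomial bring in time averages of $x_i^3,\dots,x_i^s$. These behave like averages of polynomials in $\eta_i$, which the weights remove. The remainder changes the slope by about $\eta_n^{(s-1)/2}$. The two errors balance at $\alpha=1/s$.

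\subsection{Assumptions and moment bounds}

\begin{assumption}\label{a1}
The function $F$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, and $A=\nabla^2F(x^*)$ exists. Moreover $\E\nabla f(x,\xi)=\nabla F(x)$ for all $x$.
\end{assumption}

\begin{assumption}[order $s$]\label{a2}
Let $M_j(z)=\E[\nabla f(x^*+z,\xi)^{\otimes j}]$. There is a constant $K$ for which the following hold.
\begin{enumerate}
\item $\E\|\nabla f(x^*+z,\xi)\|^{2s}\le K(1+\|z\|^{2s})$ for all $z$.
\item For $1\le j\le s$ there is a tensor-valued polynomial $P_j$ of degree at most $s-j$, with coefficients bounded by $K$, such that
\[
\|M_j(z)-P_j(z)\|\le K\|z\|^{s+1-j}\qquad\text{for }\|z\|\le1.
\]
\end{enumerate}
\end{assumption}

Necessarily $P_1(z)$ equals $Az$ plus terms of higher degree, and $P_2(0)=S$. Order $s$ implies every lower order, with a larger $K$.

Order $2$ asks for a fourth moment and, near $x^*$, for the bounds $\|M_2(z)-S\|\lesssim\|z\|$ and $\|\nabla F(x^*+z)-Az\|\lesssim\|z\|^2$. The first two requirements are the noise conditions of \citet{zcw}. The third is not listed among their assumptions, but the proof of their main theorem uses it.

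For general $s$, part 2 holds if $f(\cdot,\xi)$ has $s+1$ continuous derivatives on the unit ball around $x^*$, all bounded there by a random variable with a finite $s$-th moment. Thus both assumptions hold at every order for least squares with a nonsingular design, and for ridge-penalized logistic regression, when the data have all moments.

The initial point may be random. It is independent of the data and satisfies $\E\|\delta_0\|^{2s}<\infty$. The matrix $S$ may be singular. Let $\sigma$ be the smallest nonzero singular value of $A\Gamma$, with $\sigma=1$ if $\Gamma=0$. Constants in the upper bounds depend only on $d,s,\alpha,\eta,\mu,L,K$, a lower bound on $\sigma$, an upper bound on $\E\|\delta_0\|^{2s}$, and the budget function when there is one.

Bounds of the following type are standard \citep{mb,chen}. We prove this one because we need high moments and all $\alpha\in(0,1)$.

\begin{lemma}\label{lem:mom}
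Under Assumptions~\ref{a1} and~\ref{a2}, with $\eta_i=\eta i^{-\alpha}$ and $0<\alpha<1$,
\[
\nm{\delta_{i-1}}{2s}+\nm{\delta_i}{2s}\lesssim\eta_i^{1/2},\qquad
\nm{g_i}{2s}+\nm{\epsilon_i}{2s}\lesssim1.
\]
\end{lemma}

\subsection{Convergence rates of the online estimators}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold with order $s\ge2$. Let $\eta_i=\eta i^{-\alpha}$ with $\eta>0$ and $0<\alpha<1$. Then the estimator \eqref{eq:est} satisfies
\[
\E\|\hat\Sigma_n-\Sigma\|\lesssim\psi_n:=n^{-(1-\alpha)/2}+n^{-\alpha(s-1)/2}.
\]
\end{theorem}

\begin{corollary}\label{cor:best}
In Theorem~\ref{thm:main}, the choice $\alpha=1/s$ gives $\E\|\hat\Sigma_n-\Sigma\|\lesssim n^{-(s-1)/(2s)}$.
\end{corollary}

For $s=2$ and $\alpha>1/2$, Theorem~\ref{thm:main} recovers the rate of \citet{nh}, with four moments in place of sub-Gaussian noise. The faster rates come from $\alpha\le1/2$. The next theorem makes them available together with the efficient limit law.

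\begin{theorem}\label{thm:restart}
Let Assumptions~\ref{a1} and~\ref{a2} hold with order $s\ge2$. Let $\eta>0$ and $1/2<\alpha<1$, let the budget satisfy \eqref{eq:budget}, and use the steps \eqref{eq:steps} with $s_k=s$. Then
\begin{equation}\label{eq:R1}
\E\|\hat\Sigma_{n,R}-\Sigma\|\lesssim m(n)^{-(s-1)/(2s)}.
\end{equation}
Moreover, with $\kappa=\min\{(1-\alpha)/2,\ \alpha-1/2\}$,
\begin{gather}
\sqrt n(\bar x_{n,R}-x^*)\Rightarrow N(0,\Sigma),\label{eq:R2}\\
\big\|n\,\E[(\bar x_{n,R}-x^*)(\bar x_{n,R}-x^*)^T]-\Sigma\big\|\lesssim m(n)/n+n^{-\kappa}.\label{eq:R3}
\end{gather}
\end{theorem}

\begin{remark}
Take $m(n)=n/\log(en)$. Already for $s=2$, the bound \eqref{eq:R1} is $(n/\log n)^{-1/4}$. This is smaller than $n^{-(1-\alpha)/2}$ by a power of $n$ for every $\alpha\in(1/2,1)$. At $\alpha=3/4$, for example, the exponents of \citet{zcw} and \citet{nh} are $1/16$ and $1/8$. Ours is $1/4$ for $s=2$ and $1/3$ for $s=3$.
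\end{remark}

\begin{theorem}\label{thm:adapt}
In the setting of Theorem~\ref{thm:restart}, replace $s_k=s$ by the orders \eqref{eq:orders}, so that the procedure does not depend on $s$. Then \eqref{eq:R2} and \eqref{eq:R3} still hold, and
\[
\|\hat\Sigma_{n,AD}-\Sigma\|=O_P\big(m(n)^{-(s-1)/(2s)}\log n\big).
\]
In particular, if the conditions hold at every order and $m(n)=n/\log(en)$, then the error is $O_P(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

\subsection{Lower bounds}

Write $x^{(1)}$ for the first coordinate of $x$. Let $\mathcal P_s$ be the class of models
\[
f(x,\xi)=\frac12\|x\|^2+\int_0^{x^{(1)}}b(t)\,dt+\xi^Tx,\qquad \xi\sim N(0,\mathbf I_d),
\]
where $b\in C^\infty(\R)$ and its derivatives of orders $0,\dots,s$ are bounded by $1/2$ in absolute value. These models satisfy Assumptions~\ref{a1} and~\ref{a2} with common constants, and they have $\|x^*\|\le1/2$ and $A\Gamma=\mathbf I_d/2$. For a fixed $x_0$, the bounds of Theorems~\ref{thm:main} and~\ref{thm:restart} are therefore uniform over $\mathcal P_s$.

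A \emph{one-query method} chooses points $y_1,\dots,y_n$ and observes $\nabla f(y_i,\xi_i)$. Each $y_i$ may depend on the earlier observations and on an independent random seed. The method then outputs $\hat x$ and $\hat\Sigma$. This covers SGD with any step sizes, as well as momentum and perturbed query points.

\begin{theorem}\label{thm:lower}
For each $s\ge2$ there are $c>0$ and $n_0$ such that every one-query method with $n\ge n_0$ observations satisfies the following.
\begin{enumerate}
\item $\sup_{\mathcal P_s}\E\|\hat\Sigma-\Sigma\|\ge c\,n^{-(s-1)/(2s)}$.
\item Let $n^{2/3}\le m<n$, and suppose that
\begin{equation}\label{eq:def}
\E\big(\hat x^{(1)}-x^{*(1)}\big)^2\le\frac{\Sigma_{11}}{n-m}\qquad\text{for every model in }\mathcal P_s.
\end{equation}
Then $\sup_{\mathcal P_s}\E\|\hat\Sigma-\Sigma\|\ge c\,m^{-(s-1)/(2s)}$.
\end{enumerate}
\end{theorem}

Part 1 shows that Corollary~\ref{cor:best} is minimax: in terms of rate, nothing is gained by choosing the query points freely instead of letting SGD generate them. The exponent is familiar from gradient-free optimization \citep{fabian,pt}, where a derivative is also recovered from noisy values.

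Condition \eqref{eq:def} says that $\hat x$ wastes at most $m$ observations compared with an efficient estimator. If a method is asymptotically efficient in mean square, uniformly over $\mathcal P_s$, then \eqref{eq:def} holds with some $m=o(n)$. By part 2 such a method cannot attain the rate $n^{-(s-1)/(2s)}$ exactly. Conversely, when $m(n)\ge n^{1-\kappa}$, the bound \eqref{eq:R3} gives \eqref{eq:def} with $m=Cm(n)$. In this range, which is $m(n)\ge n^{5/6}$ for $\alpha=2/3$, the rate \eqref{eq:R1} is the best possible for the efficiency given up.

\subsection{Validity of the confidence intervals and regions}

The next statement follows from \eqref{eq:R2}, the consistency of $\hat\Sigma$ and Slutsky's lemma.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:restart} or Theorem~\ref{thm:adapt}, the coverage of \eqref{eq:ci} tends to $1-q$ whenever $v^T\Sigma v>0$. If $S$ is nonsingular, then
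$|I_n|(\bar x_{n,R}-x^*)^T\hat\Sigma^+(\bar x_{n,R}-x^*)\Rightarrow\chi^2_d$.
\end{corollary}

\section{Conclusion and Future Work}\label{sec:end}

The rate $n^{-(1-\alpha)/2}$ is a limit of one family of step sizes. Once the step sizes may be chosen, the optimal exponent for estimating $\Sigma$ from the SGD iterates is $(s-1)/(2s)$. It is reached online, with no first-order loss in the estimation of $x^*$.

These results concern rates in fixed dimension. The signed weights make the constants grow quickly with $s$, and we have not studied finite-sample performance. We also have not bounded the coverage error of \eqref{eq:ci}, which depends on the normal approximation as well as on $\hat\Sigma$ \citep{bns}. It remains open whether the lower bound in part 2 of Theorem~\ref{thm:lower} is attained for $m<n^{5/6}$.

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:w}
Let $\eta_i=\eta i^{-\alpha}$. The weights \eqref{eq:w} satisfy $\sum_{i\le n}w_{n,i}=1$, $|w_{n,i}|\lesssim n^{-1}$ and $|w_{n,i+1}-w_{n,i}|\lesssim n^{-2}$. For integers $1\le a\le p-1$ and each fixed $y\ge0$,
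\[
\Big|\sum_{i\le n}w_{n,i}\eta_i^a\Big|\lesssim n^{-1/2},\qquad
\sum_{i\le n}|w_{n,i}|\eta_i^y\lesssim\eta_n^y+n^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $w_{n,i}=\int_{(i-1)/n}^{i/n}W(t)\,dt$ for the polynomial $W(t)=\sum_r\lambda_rrt^{r-1}$. This gives the bounds on the weights and their differences. The last bound follows, because $n^{-1}\sum_{i\le n}i^{-\alpha y}$ is $O(n^{-\alpha y})$ if $\alpha y<1$ and $O(\tau_n/n)$ otherwise.

The numbers $\lambda_r$ are the coefficients of the partial fraction expansion
\[
\sum_{r=1}^p\frac{\lambda_r}{1-u/r}=\frac{\prod_{a=1}^{p-1}\{1-u/(a\alpha)\}}{\prod_{r=1}^p(1-u/r)}.
\]
For $u<1$ the left side equals $\int_0^1W(t)t^{-u}dt$. Taking $u=0$ shows that the weights sum to one. If $u=a\alpha<1$, the integral vanishes, so
\[
\Big|\sum_{i\le n}w_{n,i}i^{-u}\Big|\le\frac{\max_{[0,1]}|W|}{n}\sum_{i\le n}\int_{i-1}^i(t^{-u}-i^{-u})\,dt\lesssim\frac1n.
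\]
If $a\alpha\ge1$, the sum is $O(\tau_n/n)$ without any cancellation.
\end{proof}

\begin{lemma}\label{lem:drift}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and put $u_i=\E\|\delta_i\|^{2s}$. There are constants $C_0\ge1$ and $0<\gamma_0\le\min(1,1/\mu)$ such that, for any deterministic steps in $(0,\eta]$,
\begin{equation}\label{eq:drift}
1+u_i\le C_0(1+u_{i-1}),\qquad\text{and}\qquad
u_i\le(1-\mu\eta_i)u_{i-1}+C_0\eta_i^{s+1}\ \text{ if }\eta_i\le\gamma_0.
\end{equation}
For each $\alpha\in(0,1)$ there is also an $i_0$ such that, if $i\ge j\ge i_0$ and $\eta_l=\eta l^{-\alpha}$ for $j<l\le i$, then
\begin{equation}\label{eq:forget}
u_i\le\exp\Big(-\mu\sum_{l=j+1}^i\eta_l\Big)u_j+Ci^{-\alpha s}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from part 1 of Assumption~\ref{a2}. Let $G=\nabla f(x^*+z,\xi)$ and $\gamma\le1$. Taylor's formula gives
\[
\|z-\gamma G\|^{2s}\le\|z\|^{2s}-2s\gamma\|z\|^{2s-2}z^TG+C\gamma^2\|z\|^{2s-2}\|G\|^2+C\gamma^{2s}\|G\|^{2s}.
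\]
Since $z^T\E G\ge\mu\|z\|^2$, it follows that
\[
\E\|z-\gamma G\|^{2s}\le(1-2s\mu\gamma+C\gamma^2)\|z\|^{2s}+C\gamma^2\|z\|^{2s-2}+C\gamma^{2s}.
\]
By Young's inequality, $C\gamma\|z\|^{2s-2}\le\mu\|z\|^{2s}+C'\gamma^s$. This proves the second bound for small $\gamma_0$.

Put $\bar u_l=(2C_0/\mu)(\eta l^{-\alpha})^s$. Because $\alpha<1$, we can choose $i_0$ so that $\eta l^{-\alpha}\le\gamma_0$ and $\bar u_{l-1}\le(1+\mu\eta l^{-\alpha}/2)\bar u_l$ for $l>i_0$. For $j<l\le i$ we then have $(1-\mu\eta_l)\bar u_{l-1}+C_0\eta_l^{s+1}\le\bar u_l$. Hence $u_l-\bar u_l\le(1-\mu\eta_l)(u_{l-1}-\bar u_{l-1})$, and iteration gives \eqref{eq:forget}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Use \eqref{eq:drift} up to time $i_0$, and then \eqref{eq:forget} with $j=i_0$. The exponential factor decays faster than any power of $i$. The bounds on $g_i$ and $\epsilon_i$ follow from part 1 of Assumption~\ref{a2}.
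\end{proof}

\begin{lemma}\label{lem:alg}
Let $\mathcal E_n=\|V_n-\Gamma\|+\|H_n-A\Gamma\|+\|S_n-S\|$. If $\tau_n\ge\max(2/\sigma,\|\Sigma\|)$ and $\mathcal E_n\le1/(2\tau_n)$, then $\|\hat\Sigma_n-\Sigma\|\lesssim\mathcal E_n$.
\end{lemma}

\begin{proof}
Suppose $\Gamma v=0$. By \eqref{eq:lyap}, $v^TSv=0$, so $Sv=0$, and then $\Gamma Av=0$. Thus $\ker\Gamma$ is invariant under $A$ and lies in $\ker S$. As the matrices are symmetric and $A$ is invertible, the ranges of $\Gamma$ and $A\Gamma$ coincide and contain the range of $S$. Let $\Pi=A\Gamma(A\Gamma)^+$ be the orthogonal projection onto this common range. Then $B=\Gamma(A\Gamma)^+=A^{-1}\Pi$ satisfies $BSB^T=\Sigma$.

By Weyl's inequality, $\operatorname{rank}(A\Gamma)$ singular values of $H_n$ are at least $3\sigma/4>1/\tau_n$, and the others are at most $\mathcal E_n<1/\tau_n$. So $\check H_n$ has the same rank as $A\Gamma$, with $\|\check H_n-A\Gamma\|\le2\mathcal E_n$ and $\|\check H_n^+\|\le4/(3\sigma)$. For matrices of equal rank,
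\[
\|X^+-Y^+\|\le2\|X^+\|\,\|Y^+\|\,\|X-Y\|
\]
\citep{wedin}. Hence $\|B_n-B\|\lesssim\mathcal E_n$ and $\|B_nS_nB_n^T-\Sigma\|\lesssim\mathcal E_n$. Clipping is the Frobenius projection onto a convex set that contains $\Sigma$, so it does not increase the Frobenius error.
\end{proof}

\section{The Polynomial Case}

This appendix treats weighted averages of polynomials in $\delta_{i-1}$, under the conditions of Theorem~\ref{thm:main}. We choose orthonormal coordinates in which $A$ is diagonal. The \emph{grade} of a monomial $\gamma^az^\nu$ in $(z,\gamma)$ is $2a+|\nu|$, where $\nu$ is a multi-index. For a polynomial $U(z,\gamma)$ define
\[
\mathcal LU(z,\gamma)=\gamma^{-1}\E\big[U(z-\gamma\nabla f(x^*+z,\xi),\gamma)-U(z,\gamma)\big].
\]
The first lemma solves the Poisson equation for $\mathcal L$ up to a remainder of high grade.

\begin{lemma}\label{lem:poisson}
Let $\ell\in\{1,2\}$ and $N=s+\ell-1$. Let $\phi(z)$ be a polynomial whose monomials have degrees in $[\ell,N-1]$. There are polynomials $U(z,\gamma)$ and $c(\gamma)=\sum_ac_a\gamma^a$, whose monomials have grades in $[\ell,N-1]$, such that
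\begin{equation}\label{eq:poisson}
|\phi(z)+\mathcal LU(z,\gamma)-c(\gamma)|\lesssim(\|z\|+\gamma^{1/2})^N,\qquad z\in\R^d,\quad0<\gamma\le\eta.
\end{equation}
If $\ell=2$ and $z^TQz$ is the quadratic part of $\phi$, then $c_1=\tr(Q\Gamma)$. The implied constant and the coefficients of $U$ and $c$ are at most $C$ times the largest absolute coefficient of $\phi$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the span of the monomials with grades in $[\ell,N-1]$, and let $\mathcal W_+$ be the span of those among them with $|\nu|\ge1$. Such a monomial has $|\nu|\le s$, and Taylor's formula is exact:
\begin{equation}\label{eq:taylor}
\mathcal L(\gamma^az^\nu)=\sum_{j=1}^{|\nu|}\frac{(-1)^j}{j!}\gamma^{a+j-1}\langle\nabla^jz^\nu,M_j(z)\rangle.
\end{equation}
Define $\mathcal T(\gamma^az^\nu)$ by replacing each $M_j$ with $P_j$ and deleting all monomials of grade at least $N$.

The homogeneous part of degree $t$ of $P_j$ produces monomials of grade $2a+|\nu|+(j+t-2)$. Since $P_1(0)=0$, the grade never decreases, so $\mathcal T$ extends to a linear map from $\mathcal W_+$ to $\mathcal W$. The grade stays the same in only two cases. The case $(j,t)=(1,1)$ gives $-(\sum_l\nu_lA_{ll})\gamma^az^\nu$. The case $(j,t)=(2,0)$ gives monomials of degree $|\nu|-2$ in $z$.

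Order the monomials by increasing grade, and within each grade by decreasing degree in $z$. Let $\mathcal T_+$ be $\mathcal T$ followed by deletion of the pure powers of $\gamma$. In this order $\mathcal T_+$ is a triangular map on $\mathcal W_+$, with bounded entries and with diagonal entries at most $-\mu$. It therefore has a bounded inverse. Set $U=-\mathcal T_+^{-1}\phi$. Then $c=\phi+\mathcal TU$ lies in $\mathcal W$ and depends only on $\gamma$.

The left side of \eqref{eq:poisson} equals $|\mathcal LU-\mathcal TU|$. Put $\rho=\|z\|+\gamma^{1/2}$, and first let $\|z\|\le1$, so that $\rho$ is bounded. The deleted monomials are $O(\rho^N)$. Replacing $M_j$ with $P_j$ in \eqref{eq:taylor} causes an error of at most
\[
C\gamma^{a+j-1}\|z\|^{|\nu|-j}\|z\|^{s+1-j}\le C\rho^{2a+|\nu|+s-1}\lesssim\rho^N,
\]
because $2a+|\nu|\ge\ell$. If $\|z\|>1$, then $\|M_j(z)\|\lesssim\|z\|^j$, and each of $\phi$, $\mathcal LU$ and $c$ is $O(\|z\|^{N-1})$. This proves \eqref{eq:poisson}.

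Let $\ell=2$. We may take $Q$ symmetric. The part of $U$ of grade $2$ is $z^T\Lambda z$ for a symmetric $\Lambda$. The terms of grade $2$ in $\phi+\mathcal TU=c$ read
\[
z^TQz-z^T(\Lambda A+A\Lambda)z+\gamma\tr(\Lambda S)=c_1\gamma.
\]
So $Q=\Lambda A+A\Lambda$, and \eqref{eq:lyap} gives $c_1=\tr\{\Lambda(A\Gamma+\Gamma A)\}=\tr(Q\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\phi$ be a polynomial with bounded coefficients.
\begin{enumerate}
\item If its monomials have degrees in $[1,s-1]$, then
$\nm{\sum_{i\le n}w_{n,i}\phi(\delta_{i-1})}{2}\lesssim\eta_n^{1/2}\psi_n$.
\item If its monomials have degrees in $[2,s]$ and its quadratic part is $z^TQz$, then
\[
\Big\|\sum_{i\le n}w_{n,i}\eta_i^{-1}\phi(\delta_{i-1})-\tr(Q\Gamma)\Big\|_{L^{4/3}}\lesssim\psi_n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $(\ell,q)=(1,2)$ in the first case and $(\ell,q)=(2,4/3)$ in the second. In both cases $qN\le2s$, and the required bound has the order
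\begin{equation}\label{eq:target}
n^{-1/2}\eta_n^{(1-\ell)/2}+\eta_n^{(s+1-\ell)/2}.
\end{equation}
With $U$ and $c$ from Lemma~\ref{lem:poisson}, put
\[
\Delta_i=\eta_i^{-1}\{U(\delta_i,\eta_i)-U(\delta_{i-1},\eta_i)\},\qquad D_i=\Delta_i-\E_{i-1}\Delta_i.
\]
Since $\E_{i-1}\Delta_i=\mathcal LU(\delta_{i-1},\eta_i)$, Lemmas~\ref{lem:poisson} and~\ref{lem:mom} give
\[
\phi(\delta_{i-1})=c(\eta_i)+D_i-\Delta_i+\rho_i,\qquad\nm{\rho_i}{q}\lesssim\eta_i^{N/2}.
\]
We multiply by $w_{n,i}\eta_i^{1-\ell}$, sum over $i$, and bound the four sums in turn.

\medskip\noindent\textbf{Step 1: the terms $c(\eta_i)$.}
If $\ell=1$, then $c(\gamma)$ contains only powers $\gamma^a$ with $1\le a\le\lfloor(s-1)/2\rfloor=p-1$. If $\ell=2$, the same is true of $c(\gamma)/\gamma-c_1$. By Lemma~\ref{lem:w}, the sum is $O(n^{-1/2})$ in the first case and $\tr(Q\Gamma)+O(n^{-1/2})$ in the second.

\medskip\noindent\textbf{Step 2: the terms $D_i$.}
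A monomial $\gamma^az^\nu$ of $U$ contributes to $|\Delta_i|$ at most
\[
C\sum_{j=1}^{|\nu|}\eta_i^{a+j-1}\|\delta_{i-1}\|^{|\nu|-j}\|g_i\|^j.
\]
As $|\nu|\le s$, H\"older's inequality and Lemma~\ref{lem:mom} bound the $L^2$ norm of the $j$-th term by $C\eta_i^{(2a+|\nu|+j-2)/2}\lesssim\eta_i^{(\ell-1)/2}$. The $D_i$ are martingale differences, so
\[
\E\Big(\sum_iw_{n,i}\eta_i^{1-\ell}D_i\Big)^2\lesssim n^{-2}\sum_i\eta_i^{1-\ell}\le n^{-1}\eta_n^{1-\ell}.
\]

\medskip\noindent\textbf{Step 3: the terms $\Delta_i$.}
For the same monomial put $v_i=w_{n,i}\eta_i^{a-\ell}$. Its contribution is
\[
\sum_{i\le n}v_i(\delta_i^\nu-\delta_{i-1}^\nu)=v_n\delta_n^\nu-v_1\delta_0^\nu-\sum_{i<n}(v_{i+1}-v_i)\delta_i^\nu.
\]
By Lemma~\ref{lem:w}, $|v_i|\lesssim n^{-1}\eta_i^{a-\ell}$ and $|v_{i+1}-v_i|\lesssim(ni)^{-1}\eta_i^{a-\ell}$. Since $2a+|\nu|\ge\ell$, we also have $\eta_i^{a-\ell}\nm{\delta_i^\nu}{2}\lesssim\eta_i^{-\ell/2}$. The $L^2$ norm of the contribution is therefore at most
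\[
\frac Cn\Big(\eta_n^{-\ell/2}+1+\sum_{i<n}i^{-1}\eta_i^{-\ell/2}\Big)\lesssim n^{-1}\eta_n^{-\ell/2}\lesssim n^{-1/2}\eta_n^{(1-\ell)/2}.
\]

\medskip\noindent\textbf{Step 4: the terms $\rho_i$.}
By Lemma~\ref{lem:w}, their sum has $L^q$ norm at most
\[
C\sum_i|w_{n,i}|\eta_i^{(s+1-\ell)/2}\lesssim\eta_n^{(s+1-\ell)/2}+n^{-1/2}.
\]
All four errors are of the order \eqref{eq:target} or smaller.
\end{proof}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that $\nm{\mathcal E_n}{4/3}\lesssim\psi_n$. Let $V_n^*$ and $H_n^*$ be defined as in \eqref{eq:stats}, with $x^*$ in place of $\tilde x_n$. Lemma~\ref{lem:avg} is applied entry by entry.

\medskip\noindent\textbf{Step 1: $V_n^*$ and $H_n^*$.}
Part 2 of Lemma~\ref{lem:avg}, applied to $zz^T$, gives $\nm{V_n^*-\Gamma}{4/3}\lesssim\psi_n$. Next write
\[
g_i\delta_{i-1}^T=P_1(\delta_{i-1})\delta_{i-1}^T+(M_1-P_1)(\delta_{i-1})\,\delta_{i-1}^T-\epsilon_i\delta_{i-1}^T,
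\]
and sum with the weights $w_{n,i}/\eta_i$. The polynomial $P_1(z)z^T$ has quadratic part $Azz^T$, so the first sum is within $C\psi_n$ of $A\Gamma$ in $L^{4/3}$. We have $\|(M_1-P_1)(z)\|\lesssim\|z\|^s$ for all $z$, and $4(s+1)/3\le2s$. So the second sum has $L^{4/3}$ norm at most $C\sum_i|w_{n,i}|\eta_i^{(s-1)/2}\lesssim\psi_n$. The third is a sum of martingale differences, with squared $L^2$ norm at most $Cn^{-2}\sum_i\eta_i^{-1}\lesssim\psi_n^2$. Hence $\nm{H_n^*-A\Gamma}{4/3}\lesssim\psi_n$.

\medskip\noindent\textbf{Step 2: $S_n$.}
Write
\[
g_ig_i^T-S=\{g_ig_i^T-M_2(\delta_{i-1})\}+\{P_2(\delta_{i-1})-S\}+(M_2-P_2)(\delta_{i-1}),
\]
and sum with the weights $w_{n,i}$. The first terms are martingale differences bounded in $L^2$, and they contribute $O(n^{-1/2})$. The second are covered by part 1 of Lemma~\ref{lem:avg}. For the third, $\|(M_2-P_2)(z)\|\lesssim\|z\|^{s-1}+\|z\|^s$ for all $z$, so they contribute at most $C\sum_i|w_{n,i}|\eta_i^{(s-1)/2}$ in $L^2$. Hence $\nm{S_n-S}{2}\lesssim\psi_n$.

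\medskip\noindent\textbf{Step 3: centering.}
Put $e_n=\tilde x_n-x^*=\sum_iw_{n,i}\delta_{i-1}$, and let
\[
X_n=\sum_i\frac{w_{n,i}}{\eta_i}\delta_{i-1},\qquad
X_n'=e_n\sum_i\frac{w_{n,i}}{\eta_i},\qquad
G_n=\sum_i\frac{w_{n,i}}{\eta_i}g_i.
\]
Then
\[
V_n-V_n^*=-X_ne_n^T-e_nX_n^T+X_n'e_n^T,\qquad H_n-H_n^*=-G_ne_n^T.
\]
Part 1 of Lemma~\ref{lem:avg} gives $\nm{e_n}{2}\lesssim\eta_n^{1/2}\psi_n$. The triangle inequality gives $\nm{e_n}{4}\lesssim\eta_n^{1/2}$ and $\nm{X_n}{4}+\nm{X_n'}{4}\lesssim\eta_n^{-1/2}$.

For $G_n$, use $g_i=\nabla F(x_{i-1})-\epsilon_i$ and $\|\nabla F(x_{i-1})\|\le L\|\delta_{i-1}\|$. Burkholder's inequality bounds the squared $L^4$ norm of a martingale by a constant times the sum of the squared $L^4$ norms of its increments. Thus
\[
\nm{G_n}{4}\lesssim\eta_n^{-1/2}+n^{-1/2}\eta_n^{-1}\lesssim\eta_n^{-1/2}.
\]
H\"older's inequality with $3/4=1/2+1/4$ now bounds both $V_n-V_n^*$ and $H_n-H_n^*$ by $C\psi_n$ in $L^{4/3}$. This proves $\nm{\mathcal E_n}{4/3}\lesssim\psi_n$.

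\medskip\noindent\textbf{Step 4: conclusion.}
We always have $\|\hat\Sigma_n-\Sigma\|\le\tau_n+\|\Sigma\|$. So it suffices to consider $n$ with $\tau_n\ge\max(2/\sigma,\|\Sigma\|)$. By Lemma~\ref{lem:alg} and Markov's inequality,
\[
\E\|\hat\Sigma_n-\Sigma\|\lesssim\E\mathcal E_n+\tau_n\PP\{\mathcal E_n>1/(2\tau_n)\}\lesssim\psi_n+\tau_n^{7/3}\psi_n^{4/3}.
\]
The last term is $O(\psi_n)$, because $\psi_n$ decays as a power of $n$. \qed

\subsection{Proof of Theorem~\ref{thm:restart}}

Steps 1 and 2 use only that $s_k\le C+\log_2k$. They therefore also cover the orders \eqref{eq:orders}.

\medskip\noindent\textbf{Step 1: moments between restarts.}
Let $u_i=\E\|\delta_i\|^{2s}$. In the $k$-th restart, the steps larger than $\gamma_0$ come first, and there are at most $(\eta/\gamma_0)^{s_k}\le Ck^C$ of them. By \eqref{eq:drift}, each multiplies $1+u_i$ by at most $C_0$. Every other step satisfies $u_i\le\max(u_{i-1},C_0/\mu)$. Hence
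\[
u_{2^k+m_k}\le\exp(Ck^C)(1+u_{2^k}).
\]
By \eqref{eq:budget}, the next $m_k$ step sizes sum to at least $\eta m_k2^{-\alpha(k+1)}\ge c2^{(\beta-\alpha)k}$. For large $k$ and $2^k+2m_k\le i\le2^{k+1}$, the bound \eqref{eq:forget} then gives
\[
u_i\le\exp\big(Ck^C-c\mu2^{(\beta-\alpha)k}\big)(1+u_{2^k})+Ci^{-\alpha s}\le2^{-(k+1)s}(1+u_{2^k})+Ci^{-\alpha s}.
\]
Taking $i=2^{k+1}$ shows that $\sup_ku_{2^k}\le C$, and so $u_i\lesssim i^{-\alpha s}$ in the whole range. The finitely many early indices are covered by \eqref{eq:drift}. Consequently
\begin{equation}\label{eq:kept}
\nm{\delta_{i-1}}{4}+\nm{\delta_i}{4}\lesssim i^{-\alpha/2},\qquad
\nm{g_i}{4}+\nm{\epsilon_i}{4}\lesssim1,\qquad i\in I_n.
\end{equation}

\medskip\noindent\textbf{Step 2: the point estimator.}
By \eqref{eq:sgd},
\[
A\delta_i=\epsilon_i+\frac{\delta_{i-1}-\delta_i}{\eta_i}-\eta_iAg_i-\{\nabla F(x_{i-1})-A\delta_{i-1}\}.
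\]
Sum over $i\in I_n$, where $\eta_i=\eta i^{-\alpha}$. Assumptions~\ref{a1} and~\ref{a2} give $\|\nabla F(x^*+z)-Az\|\lesssim\|z\|^2$ for all $z$. By \eqref{eq:kept}, the last two terms therefore contribute $O(n^{1-\alpha})$ in $L^2$.

Each set $I_n\cap(2^k,2^{k+1}]$ is an interval of integers. Summation by parts bounds the sum of the second term over it by $C2^{k\alpha}2^{-k\alpha/2}$ in $L^2$. The total over $k$ is $O(n^{\alpha/2})$. Thus
\begin{equation}\label{eq:lin}
\Big\|\sum_{i\in I_n}\delta_i-A^{-1}\sum_{i\in I_n}\epsilon_i\Big\|_{L^2}\lesssim n^{\alpha/2}+n^{1-\alpha}\lesssim n^{1/2-\kappa}.
\end{equation}

We have $\|\E_{i-1}\epsilon_i\epsilon_i^T-S\|\lesssim\|\delta_{i-1}\|+\|\delta_{i-1}\|^2$. Hence
\[
\E\Big\|\frac1{|I_n|}\sum_{i\in I_n}\E_{i-1}\epsilon_i\epsilon_i^T-S\Big\|\lesssim n^{-\alpha/2}\le n^{-\kappa}.
\]
So the conditional covariances converge, and \eqref{eq:kept} gives Lyapunov's condition. The martingale central limit theorem yields $|I_n|^{-1/2}\sum_{i\in I_n}\epsilon_i\Rightarrow N(0,S)$. Together with \eqref{eq:lin} and $|I_n|/n\to1$, this proves \eqref{eq:R2}.

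The same normalized sum has second moment matrix $S+O(n^{-\kappa})$. By \eqref{eq:lin} and the Cauchy--Schwarz inequality, $|I_n|^{1/2}(\bar x_{n,R}-x^*)$ has second moment matrix $\Sigma+O(n^{-\kappa})$. Since $n/|I_n|=1+O(m(n)/n)$, we obtain \eqref{eq:R3}.

\medskip\noindent\textbf{Step 3: the covariance estimator.}
The $k$-th restart is a run of SGD with steps $\eta j^{-1/s}$, $1\le j\le m_k$. Its initial point $x_{2^k}$ is independent of its data, and $u_{2^k}\le C$ by Step 1. Corollary~\ref{cor:best} gives $\E\|\hat\Sigma^{[k]}-\Sigma\|\lesssim m_k^{-(s-1)/(2s)}$, uniformly in $k$. For large $n$ the last completed restart has $2^k\ge n/4$, so $m_k\ge m(n)/4$ by \eqref{eq:budget}. This proves \eqref{eq:R1}. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Steps 1 and 2 above give \eqref{eq:R2}, \eqref{eq:R3} and $\sup_k\E\|\delta_{2^k}\|^{2s}\le C$. The order $j$ recurs with period $2^{j-1}$ in $k$. Hence $\bar s_n\to\infty$, and for fixed $j$ and large $n$ the restart defining $T_j$ has length at least $c_jm(n)$ with $c_j>0$. Also $\bar s_n\le2+\log_2\log_2n$.

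Assumption~\ref{a2} holds at each order $j\le s$, so Corollary~\ref{cor:best} gives
\[
\E\|T_j-\Sigma\|_F\lesssim R_j/\tau_n,\qquad2\le j\le s.
\]
For large $n$ the radii $R_j$ decrease in $j$. By Markov's inequality, with probability tending to one, $\|T_{j+1}-T_j\|_F\le R_j$ for all $2\le j<s$. On this event $Z_s=T_s$, and
\[
\|\hat\Sigma_{n,AD}-\Sigma\|_F\le\|T_s-\Sigma\|_F+R_s+\bar s_nR_{s+1}.
\]
Finally, $\bar s_nR_{s+1}/R_s=\bar s_n\,m(n)^{-1/\{2s(s+1)\}}\to0$. The right side is therefore $O_P(R_s)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For part 1 put $m=n$. In both parts let
\[
h=m^{-1/(2s)},\qquad\Theta=h^s/4=m^{-1/2}/4,\qquad\zeta=\Theta/h=m^{-(s-1)/(2s)}/4.
\]
Since $m\ge n^{2/3}$, we can make $\zeta$ as small as needed by taking $n_0$ large. Consider
\[
b(t)=-\theta\cos(t/h)+\omega\sin(t/h),\qquad|\theta|,|\omega|\le\Theta.
\]
Its $j$-th derivative is bounded by $2\Theta h^{-j}\le1/2$ for $j\le s$, so these models lie in $\mathcal P_s$. The parameter $\theta$ moves the minimizer and $\omega$ changes the curvature. We will see that the amounts of information about the two add up to exactly $n$.

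\medskip\noindent\textbf{Step 1: the targets.}
The first coordinate $t^*=t^*(\theta,\omega)$ of $x^*$ solves $t+b(t)=0$. So $|t^*/h|\le2\zeta$, which gives $b'(t^*)=\omega/h+O(\zeta^2)$. Using implicit differentiation for the second formula, we obtain
\begin{equation}\label{eq:targets}
\begin{gathered}
\Sigma_{11}=\{1+b'(t^*)\}^{-2}=1-2\omega/h+O(\zeta^2),\\
\partial_\theta t^*(\theta,0)=\frac{\cos(t^*/h)}{1+b'(t^*)}=1+O(\zeta^2),
\end{gathered}
\end{equation}
with absolute constants.

\medskip\noindent\textbf{Step 2: information.}
Let $\PP_{\theta,\omega}$ be the joint law of the seed and the $n$ observed gradients. Given the past, the $i$-th gradient is $N(\nabla F(y_i),\mathbf I_d)$. The likelihood is thus a product of Gaussian densities and is smooth in the parameters. Put
\[
J(\theta)=\sum_{i=1}^n\E_{\theta,0}\sin^2(y_i^{(1)}/h).
\]
At $\omega=0$, the score for $\theta$ is the martingale $-\sum_i\xi_i^{(1)}\cos(y_i^{(1)}/h)$. The Fisher information for $\theta$ is therefore $\mathcal I(\theta)=n-J(\theta)$. The chain rule for Kullback--Leibler divergence gives
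\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_{\theta,0},\PP_{\theta,\omega})=\omega^2J(\theta)/2.
\end{equation}

\medskip\noindent\textbf{Step 3: a model with small $J$.}
We claim that $J(\theta_0)\le C_1m$ for some $|\theta_0|\le\Theta$ and an absolute constant $C_1\ge16$. In part 1 this holds because $J\le n=m$.

For part 2 we use the van Trees inequality \citep{gl}. For a continuously differentiable prior density $\varpi$ on $[-\Theta,\Theta]$ that vanishes at both ends, it states that
\[
\int\E_{\theta,0}\{\hat x^{(1)}-t^*(\theta,0)\}^2\,\varpi\,d\theta\ \ge\
\frac{\big(\int\partial_\theta t^*(\theta,0)\,\varpi\,d\theta\big)^2}{\int\mathcal I\,\varpi\,d\theta+\int(\varpi')^2/\varpi\,d\theta}.
\]
Take $\varpi(\theta)=\Theta^{-1}\cos^2\{\pi\theta/(2\Theta)\}$, for which $\int(\varpi')^2/\varpi=\pi^2/\Theta^2=16\pi^2m$. Let $\bar J=\int J\varpi\,d\theta$. By \eqref{eq:def} and \eqref{eq:targets},
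\[
\frac{1+C\zeta^2}{n-m}\ge\frac{1-C\zeta^2}{n-\bar J+16\pi^2m}.
\]
Rearranging gives $\bar J\le(1+16\pi^2)m+2Cn\zeta^2$. Since $s\ge2$ and $m\ge n^{2/3}$, we have $n\zeta^2\le nm^{-1/2}\le m$. The claim follows.

\medskip\noindent\textbf{Step 4: two-point bound.}
Take $\omega=(C_1m)^{-1/2}\le\Theta$. By \eqref{eq:kl} and Pinsker's inequality, the total variation distance between $\PP_{\theta_0,0}$ and $\PP_{\theta_0,\omega}$ is at most $1/2$. Since $\omega/h=4\zeta/\sqrt{C_1}$, \eqref{eq:targets} shows that the two values of $\Sigma_{11}$ differ by at least $\omega/h$ when $n_0$ is large. The sum of $\E|\hat\Sigma_{11}-\Sigma_{11}|$ over the two models is therefore at least
\[
\frac\omega h\int\min(d\PP_{\theta_0,0},d\PP_{\theta_0,\omega})\ge\frac{\omega}{2h}=\frac{m^{-(s-1)/(2s)}}{2\sqrt{C_1}}.
\]
As $\|\hat\Sigma-\Sigma\|\ge|\hat\Sigma_{11}-\Sigma_{11}|$, both parts follow with $c=1/(4\sqrt{C_1})$. \qed

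\begin{thebibliography}{99}\small

\bibitem[Belomestny et~al.(2026)]{bns}
Belomestny, D., Naumov, A., and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

\bibitem[Chen et~al.(2020)]{chen}
Chen, X., Lee, J.~D., Tong, X.~T., and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. \emph{Ann. Statist.}, 48:251--273.

\bibitem[Dieuleveut et~al.(2020)]{ddb}
Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48:1348--1382.

\bibitem[Fabian(1967)]{fabian}
Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. \emph{Ann. Math. Statist.}, 38:191--200.

\bibitem[Fang et~al.(2018)]{fang}
Fang, Y., Xu, J., and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. \emph{J. Mach. Learn. Res.}, 19.

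\bibitem[Gerencs\'er(1995)]{ger}
Gerencs\'er, L. (1995). Slow stochastic approximation processes are good for estimating slope. \emph{Teor. Veroyatnost. i Primenen.}, 40:192--199.

\bibitem[Gill and Levit(1995)]{gl}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

\bibitem[Guan et~al.(2026)]{guan}
Guan, J., Jiang, L., and Na, S. (2026). Online covariance estimation for averaged stochastic gradient descent on Riemannian manifolds. arXiv:2610.33419.

\bibitem[Jiang et~al.(2025)]{jiang}
Jiang, L., Roy, A., Balasubramanian, K., Davis, D., Drusvyatskiy, D., and Na, S. (2025). Online covariance estimation in nonsmooth stochastic approximation. In \emph{COLT}.

\bibitem[Lai and Robbins(1979)]{lr}
Lai, T.~L. and Robbins, H. (1979). Adaptive design and stochastic approximation. \emph{Ann. Statist.}, 7:1196--1221.

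\bibitem[Lamberton and Pag\`es(2002)]{lp}
Lamberton, D. and Pag\`es, G. (2002). Recursive computation of the invariant distribution of a diffusion. \emph{Bernoulli}, 8:367--405.

\bibitem[Lee et~al.(2022)]{lee}
Lee, S., Liao, Y., Seo, M.~H., and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. In \emph{AAAI}.

\bibitem[Lepski(1990)]{lepski}
Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466.

\bibitem[Li et~al.(2026)]{li}
Li, J., Lou, Z., Richter, S., and Wu, W.~B. (2026). Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894.

\bibitem[Loshchilov and Hutter(2017)]{lh}
Loshchilov, I. and Hutter, F. (2017). SGDR: stochastic gradient descent with warm restarts. In \emph{ICLR}.

\bibitem[Moulines and Bach(2011)]{mb}
Moulines, E. and Bach, F. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In \emph{NeurIPS}.

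\bibitem[Ni and Huo(2026)]{nh}
Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.

\bibitem[Polyak and Juditsky(1992)]{pj}
Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855.

\bibitem[Polyak and Tsybakov(1990)]{pt}
Polyak, B.~T. and Tsybakov, A.~B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems Inform. Transmission}, 26:126--133.

\bibitem[Robbins and Monro(1951)]{rm}
Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407.

\bibitem[Roy and Balasubramanian(2023)]{roy}
Roy, A. and Balasubramanian, K. (2023). Online covariance estimation for stochastic gradient descent under Markovian sampling. arXiv:2308.01481.

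\bibitem[Ruppert(1988)]{ruppert}
Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University.

\bibitem[Talay and Tubaro(1990)]{tt}
Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8:483--509.

\bibitem[Venter(1967)]{venter}
Venter, J.~H. (1967). An extension of the Robbins--Monro procedure. \emph{Ann. Math. Statist.}, 38:181--190.

\bibitem[Wedin(1973)]{wedin}
Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232.

\bibitem[Wei et~al.(2026)]{wei}
Wei, Z., Zhu, W., Lyu, J., and Wu, W.~B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. In \emph{AISTATS}. arXiv:2604.21203.

\bibitem[Zhu et~al.(2023)]{zcw}
Zhu, W., Chen, X., and Wu, W.~B. (2023). Online covariance matrix estimation in stochastic gradient descent. \emph{J. Amer. Statist. Assoc.}, 118:393--404. arXiv:2002.03979.

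\end{thebibliography}
\end{document}
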